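\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\def\R{\mathbb{R}}
\def\GP{\mathcal{GP}}
\def\E{\mathbf{E}}
\def\Prob{\mathbf{P}}

\title{A Short Proof that Gaussian Process Hazards Give Proper Survival Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fern\'andez, Rivera and Teh that their Gaussian process prior on hazards produces, with probability 1, a survival function tending to zero. The proof looks at the reciprocal of the hazard, and consists of the inequality $x+1/x\geq 2$ and the computation of one expected value. It never compares the process at two different times, so the original assumption on the kernel is not needed. The same scheme handles all covariate values simultaneously, arbitrary positive link functions and general baseline hazards.
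\end{abstract}

\section{Introduction}

In survival analysis, the law of a waiting time is often specified through its hazard $\lambda$. The probability of waiting beyond time $t$ is then $S(t)=e^{-\int_0^t\lambda(s)ds}$. The survival function $S$ is called proper if it tends to zero, that is, if the hazard has infinite integral. A Bayesian model with a random hazard should have this property for almost every draw from the prior.

Fern\'andez, Rivera and Teh \cite{frt} take as hazard a baseline multiplied by the sigmoid of a stationary Gaussian process. Their main theoretical result \cite[Proposition 1]{frt} says that $S$ is almost surely proper if the baseline has a Weibull-type lower bound and the kernel satisfies $\int_0^t\kappa(s)ds=o(t)$. The result is quoted, with the same condition on the kernel, in the study of posterior consistency in \cite{ft}. Its proof shows that a weighted integral of the transformed process concentrates around its mean. This takes a covariance bound derived from the bivariate normal density, estimates of a double integral on and off the diagonal, Chebyshev's inequality, and the Borel--Cantelli lemma along a subsequence.

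General tools from probability also apply, although we have not seen them used for this model. One is the ergodic theorem, which is much harder than the statement at hand. The closest is Jeulin's lemma \cite{jeulin}, see \cite[Theorem 3.1]{my}. It says in particular that if the values of a measurable process $Y$ are positive, integrable and identically distributed, then $\int Y d\mu=\infty$ almost surely for any $\sigma$-finite measure $\mu$ of infinite mass. This already implies the result of \cite{frt}, even without the condition on the kernel. Quoting it, however, only moves the work into the lemma.

Xue \cite{xue} gave an elementary proof of Jeulin's lemma, which we know through the version in \cite[Proposition 3.2]{my}. One picks an event $B$ of positive probability on which the integral is bounded, and then uses the distribution function of $Y(t)$ to bound $\E(\mathbf 1_B Y(t))$ from below, uniformly in $t$. For a variant of the lemma, Shiga (see \cite[Theorem 7.2]{my}) normalises truncations of $\mu$, applies Jensen's inequality to the exponential of the integral, and passes to a limit. His argument can also be adapted to the present model.

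In this paper we take a more direct route, based on the pointwise inequality
\[
\frac2t\leq\lambda(t)+\frac{1}{t^2\lambda(t)}.
\]
The left-hand side is not integrable on $[1,\infty)$. The last term is almost surely integrable, because the reciprocal of the sigmoid of a Gaussian variable is one plus a log-normal variable, and so has finite mean. Hence $\lambda$ is not integrable. The deterministic step is not new: it is the integral form of the familiar exercise that $\sum a_n$ and $\sum 1/(n^2a_n)$ cannot both converge when $a_n>0$. Our contribution is to notice that it reduces the theorem to a single first moment.

\section{Model}

Let $(l(t))_{t\geq0}\sim\GP(0,\kappa)$ be a centred stationary Gaussian process with continuous paths, so that each $l(t)$ is normal with mean $0$ and variance $\kappa(0)$. Let the baseline hazard $\lambda_0:[0,\infty)\to[0,\infty)$ be a Borel function, and let $\sigma(x)=(1+e^{-x})^{-1}$. The random hazard and survival function of \cite{frt} are
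\begin{align}\label{eqn:model}
\lambda(t)=\lambda_0(t)\sigma(l(t)), && S(t)=\exp\left(-\int_0^t\lambda(s)ds\right).
\end{align}
Continuity of the paths makes $l$ jointly measurable in time and in the sample point. Thus Tonelli's theorem applies to all the non-negative integrands below.

The following is \cite[Proposition 1]{frt}, with the hypothesis $\int_0^t\kappa(s)ds=o(t)$ deleted. Its complete proof is in Appendix~\ref{app:main}, and uses nothing from the rest of the paper.

\begin{proposition}\label{prop:main}
In model \eqref{eqn:model}, suppose that for some $K>0$ and $\alpha>0$,
\begin{align}\label{eqn:baseline}
\lambda_0(t)\geq Kt^{\alpha-1}\qquad\text{whenever } t\geq1.
\end{align}
Then, almost surely, $S(t)\to0$ as $t\to\infty$.
\end{proposition}

Condition \eqref{eqn:baseline} covers the Exponential and Weibull baselines. The kernel may change sign, be periodic, or be constant. If the kernel and the baseline have random hyperparameters, the proposition applies conditionally on them.

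\subsection{Adding covariates}

For covariates $X\in\R^d$, the experiments of \cite{frt} use the kernel $K_0(t,s)+\sum_{j=1}^dX_jY_jK_j(t,s)$ with stationary $K_j$. This corresponds to
\begin{align}\label{eqn:cov}
l(t,X)=l_0(t)+\sum_{j=1}^dX_jl_j(t), && \lambda_X(t)=\lambda_0(t)\sigma(l(t,X)),
\end{align}
where $l_0,\ldots,l_d$ are independent centred stationary Gaussian processes, which we take to be continuous. Write $S_X$ for the survival function of $\lambda_X$. As observed in \cite{frt}, Proposition~\ref{prop:main} applies to each fixed $X$. The exceptional null set could then depend on $X$, but our argument gives one that does not.

\begin{proposition}\label{prop:cov}
In model \eqref{eqn:cov}, there is a single event of probability 1 on which $S_X(t)\to0$ for every $X\in\R^d$ and every baseline satisfying \eqref{eqn:baseline} for some $K,\alpha>0$.
\end{proposition}

This also covers the random Fourier feature approximation used in \cite{frt}, which has the form \eqref{eqn:cov} once its frequencies are fixed.

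\subsection{Adding other links and baselines}

The model of \cite{frt} is introduced with a general positive link, although the proof there is specific to the sigmoid. Our proof of Proposition~\ref{prop:main} works for any positive link with $\E(1/\sigma(l(0)))<\infty$. Replacing the reciprocal by an indicator removes this condition too. The resulting statement also follows from Jeulin's lemma, and we include it to show that our scheme loses no generality in the link or the baseline.

\begin{proposition}\label{prop:general}
In model \eqref{eqn:model}, replace the sigmoid by any Borel function $\sigma:\R\to(0,\infty)$. If $\lambda_0$ is locally integrable and $\int_0^\infty\lambda_0(t)dt=\infty$, then $S(t)\to0$ almost surely.
\end{proposition}

Lowering the baseline can only increase $S$. Hence, by using the baseline $Kt^{\alpha-1}\mathbf 1_{\{t\geq1\}}$, we obtain Proposition~\ref{prop:main} for every positive link. For the sigmoid, divergence of the baseline integral is also necessary, since $S(t)\geq\exp(-\int_0^\infty\lambda_0(s)ds)$.

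\section{Discussion}

Properness requires the cumulative hazard to diverge, but does not require it to be close to its mean. This is why the covariance and variance estimates of \cite{frt} can be dropped, together with the assumption on the kernel. The arguments of Xue and Shiga avoid covariances as well, and are themselves short. Compared with them, the proof of Proposition~\ref{prop:main} needs no restriction to an event with a uniform lower bound on it, and no normalised measures, Jensen's inequality or limit of expectations. Apart from Tonelli's theorem and the log-normal mean, it uses only that a non-negative variable with finite mean is almost surely finite.

Stationarity plays almost no role either. The same proof applies to any continuous centred Gaussian process with variances at most $v$, on replacing $\kappa(0)$ by $v$. On the other hand, the proof does not identify the asymptotic size of the cumulative hazard. That question does depend on the kernel, and second moment methods such as those of \cite{frt} remain a natural tool for it.

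\begin{thebibliography}{9}

\bibitem{frt}
T.~Fern\'andez, N.~Rivera and Y.~W. Teh, ``Gaussian processes for survival analysis,'' in \emph{Advances in Neural Information Processing Systems 29}, 2016. We refer to the version arXiv:1611.00817.

\bibitem{ft}
T.~Fern\'andez and Y.~W. Teh, ``Posterior consistency for a non-parametric survival model under a Gaussian process prior,'' arXiv:1611.02335, 2016.

\bibitem{jeulin}
T.~Jeulin, ``Sur la convergence absolue de certaines int\'egrales,'' in \emph{S\'eminaire de Probabilit\'es XVI}, Lecture Notes in Mathematics 920, Springer, 1982, pp.~248--256.

\bibitem{my}
A.~Matsumoto and K.~Yano, ``On a zero-one law for the norm process of transient random walk,'' arXiv:0907.2588, 2009.

\bibitem{xue}
X.-X. Xue, ``A zero-one law for integral functionals of the Bessel process,'' in \emph{S\'eminaire de Probabilit\'es XXIV}, Lecture Notes in Mathematics 1426, Springer, 1990.

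\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
For $t\geq1$, the inequality $x+1/x\geq2$ at $x=t\lambda(t)>0$ gives
\begin{align}\label{eqn:key}
\frac2t\leq\lambda(t)+\frac{1}{t^2\lambda(t)}.
\end{align}
Since $1/\sigma(x)=1+e^{-x}$, condition \eqref{eqn:baseline} and Tonelli's theorem give
\[
\E\left(\int_1^\infty\frac{dt}{t^2\lambda(t)}\right)
\leq\int_1^\infty\frac{1+\E(e^{-l(t)})}{Kt^{1+\alpha}}\,dt
=\frac{1+e^{\kappa(0)/2}}{K\alpha}<\infty.
\]
So the last term of \eqref{eqn:key} is almost surely integrable on $[1,\infty)$, while $2/t$ is not. Therefore $\int_1^\infty\lambda(t)dt=\infty$, and hence $S(t)\to0$, almost surely.
\end{proof}

\section{Proof of Proposition~\ref{prop:cov}}

\begin{proof}
Put $M(t)=\sum_{j=0}^d|l_j(t)|$. For each integer $n\geq1$, the number
\[
c_n=\E(e^{nM(t)})=\prod_{j=0}^d\E(e^{n|l_j(0)|})
\]
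is finite and does not depend on $t$. By Tonelli's theorem,
\[
Z_n=\int_1^\infty\frac{1+e^{nM(t)}}{t^{1+1/n}}\,dt
\]
has mean $n(1+c_n)$. Thus the event that all the $Z_n$ are finite has probability 1.

On this event, take any $X$ and any baseline satisfying \eqref{eqn:baseline}, and choose an integer $n\geq\max\{1,1/\alpha,|X_1|,\ldots,|X_d|\}$. Then $-l(t,X)\leq nM(t)$ and $\alpha\geq1/n$, so
\[
\int_1^\infty\frac{dt}{t^2\lambda_X(t)}\leq\frac{Z_n}{K}<\infty.
\]
Inequality \eqref{eqn:key}, applied to $\lambda_X$, yields $\int_1^\infty\lambda_X(t)dt=\infty$.
\end{proof}

\section{Proof of Proposition~\ref{prop:general}}

\begin{proof}
Since $\sigma$ is positive, for each $n\geq1$ there is $\varepsilon_n>0$ with $\Prob(\sigma(l(0))<\varepsilon_n)\leq2^{-n}$. Since $t\mapsto\int_0^t\lambda_0(s)ds$ is continuous and unbounded, there are consecutive disjoint intervals $I_1,I_2,\ldots$ with $\int_{I_n}\varepsilon_n\lambda_0(t)dt=1$. In place of \eqref{eqn:key} we use
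\[
\varepsilon_n\lambda_0(t)\leq\lambda(t)+\varepsilon_n\lambda_0(t)\mathbf 1_{\{\sigma(l(t))<\varepsilon_n\}}.
\]
Let $R_n$ be the integral of the last term over $I_n$, so that
\begin{align}\label{eqn:block}
1\leq\int_{I_n}\lambda(t)dt+R_n.
\end{align}
Stationarity and Tonelli's theorem give $\E(R_n)\leq2^{-n}$, and so $\sum_nR_n<\infty$ almost surely. Summing \eqref{eqn:block} over $n$ shows that $\int_0^\infty\lambda(t)dt=\infty$ almost surely.
\end{proof}

\end{document}
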